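# One volatility path for all functionals: Efficient plug-in estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multidimensional Itô semimartingale is observed $n$ times on a fixed interval, and its spot volatility $c$ is again an Itô semimartingale. We construct a single estimator $\tilde c^n$ of the path of $c$, with the spot rate $n^{-1/4}$, which can be substituted for $c$ in smooth functionals $\Phi$. Without any bias correction, $\Phi(\tilde c^n)$ estimates $\Phi(c)$ at the rate $n^{-1/2}$ and is asymptotically efficient. The functional need not be an integral $\int g(c_t)\,dt$: it may involve lags, multiple integrals, or a differential equation driven by $c$. The central limit theorem is uniform over all functionals which have three bounded derivatives and are Lipschitz under time shifts, so $\Phi$ may be chosen after seeing the data. Leverage, volatility jumps, degenerate volatility and summable price jumps are allowed.

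## 1. Introduction

Suppose that an Itô semimartingale $X$ is recorded at the times $i/n$, $i=0,\dots,n$, with $n\to\infty$. For this introduction, take $X$ one-dimensional and continuous,
$$dX_t=b_t\,dt+\sigma_t\,dW_t,$$
with $c=\sigma^2$ an Itô semimartingale as well. The path of $c$ is hidden, and in general it can only be recovered with an error of order $n^{-1/4}$. Jacod and Rosenbaum [10] proved that the integrals
$$V(g)=\int_0^1g(c_t)\,dt$$
can nevertheless be estimated at the rate $n^{-1/2}$, with the efficient variance $2\int_0^1g'(c_t)^2c_t^2\,dt$. This raises the question of how far the volatility can be treated as if it were observed. There are two ways to approach it.

(1) One may correct each functional separately. If $c$ is replaced by local averages of $\theta\sqrt n$ squared returns, the result is biased. For $g(x)=x^2$, once border effects are removed, Theorem 3.1 of [10] gives the bias
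$$\frac1{\sqrt n}\Big(\frac2\theta\int_0^1c_t^2\,dt-\frac\theta6\,[c,c]_1\Big).\tag{1.1}$$
Short windows inflate the first term and long windows inflate the second. Corrections have been obtained by multiplicative constants for powers [18], by explicit bias estimates [10, 11], by the jackknife [13] and with general kernels [6]. They have been extended to long-memory volatility [12] and to noisy prices [2]. In all these works the target is an integral of a function of the current volatility, and the output is a corrected number rather than a path.

(2) One may look for one estimated path which is good for all functionals at once. This is the *plug-in property* of Bickel and Ritov [1]. For independent observations they showed that it is attainable for some classes of functionals, and unattainable for the class of all bounded linear ones. See [3, 17, 19] for later results with independent data. To our knowledge no such estimator was known for volatility, and (1.1) shows why a choice of window does not provide one.

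We show that the second approach succeeds, with no assumption on $X$ beyond those of [10]. We construct an explicit step function $\tilde c^n$ such that
$$\|\tilde c^n-c\|_{L^2}=O_{\mathbb P}(n^{-1/4}),\qquad \sup_{\Phi\in\mathcal C}\big|\Phi(\tilde c^n)-\Phi(c)\big|=O_{\mathbb P}(n^{-1/2}).\tag{1.2}$$
Here $\mathcal C$ consists of all functionals of the path which obey a given bound on three derivatives and on their sensitivity to time shifts. Moreover, the errors satisfy a central limit theorem (CLT) in $\ell^\infty(\mathcal C)$, with no bias and with the efficient covariance. In particular, this gives an efficient estimation theory for general smooth functionals which couple the volatility at different times.

The construction is best seen on a toy example. Let $y=z+\varepsilon$, where the signal $z$ and the noise $\varepsilon$ are centered and independent, $y$ has variance $S$ and $\varepsilon$ has variance $V$. As an estimate of $z$, the observation $y$ varies too much, and the best linear predictor $(1-V/S)y$ varies too little. These are the two signs in (1.1). The variable $(1-V/S)^{1/2}y$ has exactly the variance of $z$. This is the idea of constrained Bayes estimation, due to Louis [15] and Ghosh [7]. We apply it, with empirical covariance matrices as in Efron and Morris [5], to short pieces of a noisy estimate of $c$. The fine oscillations of the resulting path are not those of $c$, but smooth functionals cannot tell them apart.

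The main difficulty is to prove this last assertion. For $V(g)$ the leading error is a martingale. For a general $\Phi$ the gradient at time $t$ depends on the future of $c$, and hence possibly on the estimation error at $t$. We also have to take a supremum over $\mathcal C$. We first express the time increments of the gradient through those of $c$, in the spirit of Gubinelli's controlled paths [8]. We then average the second derivative of $\Phi$ over time shifts. After this, every error is bounded by empirical lagged covariances which do not involve $\Phi$, and martingale inequalities apply again.

Section 2 describes the model and the functionals. Section 3 contains the estimator and the results, which are proved in Section 4.

## 2. Setting and assumptions

On a filtered space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$, the $d$-dimensional process $X$ has the form
$$X_t=X_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dW_s+(\delta1_{\{|\delta|\le1\}})*(\mu-\bar\mu)_t+(\delta1_{\{|\delta|>1\}})*\mu_t .$$
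Here $W$ is a Brownian motion, $\mu$ is a Poisson measure with intensity $\bar\mu=dt\otimes\lambda(dz)$, and $|\cdot|$ is the Euclidean norm. We put $c=\sigma\sigma^*$. The next two assumptions are those of [10].

**Assumption (H-$r$).** There are stopping times $\tau_j\uparrow\infty$ and bounded $\lambda$-integrable functions $J_j$ such that, before $\tau_j$, the processes $b$ and $\sigma$ are bounded and $|\delta(t,z)|^r\wedge1\le J_j(z)$.

**Assumption (A-$r$).** $X$ satisfies (H-$r$), and $c$ is an Itô semimartingale satisfying (H-2). The processes $b$ and $b'_t=b_t-\int\delta(t,z)1_{\{|\delta(t,z)|\le1\}}\lambda(dz)$ are càdlàg or càglàd.

We always take $r<1$. Nothing is assumed about the dependence between $c$ and $W$. Both $c$ and its own volatility may degenerate, and the jumps of $c$ may have infinite variation.

Let $\mathbb S$ be the space of symmetric $d\times d$ matrices, with $x\cdot y=\operatorname{tr}(xy)$. For $x\in\mathbb S$, define the operator $\Gamma(x)$ on $\mathbb S$ by $\Gamma(x)y=2xyx$. When $x\ge0$, it is the covariance of $UU^*$ for $U\sim N(0,x)$.

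A *path* is an element of $L^\infty([0,1),\mathbb S)$, and $\|\cdot\|_q$ is the $L^q$ norm in time. We identify $[0,1)$ with the circle and write $\theta_ax(t)=x(t+a)$.

Fix any nondecreasing function $\kappa:\mathbb R_+\to(0,\infty)$. The class $\mathcal C$ consists of all real functionals $\Phi$ on paths which are three times continuously Fréchet differentiable and satisfy
$$|D^j\Phi(x)[u_1,\dots,u_j]|\le\kappa(\|x\|_\infty)\,\|u_1\|_1\|u_2\|_\infty\cdots\|u_j\|_\infty,\qquad j=1,2,3,\tag{2.1}$$
$$|\Phi(\theta_ax)-\Phi(x)|\le\kappa(\|x\|_\infty)\,|a|.\tag{2.2}$$
Condition (2.1) is the counterpart of $g\in C^3$. It implies that $D\Phi(x)[u]=\int_0^1\nabla\Phi(x)_t\cdot u_t\,dt$ for a bounded path $\nabla\Phi(x)$. Condition (2.2) says that setting the clock wrong by $a$ changes the value by $O(|a|)$.

**Example 2.1.** The following functionals belong to $\mathcal C$ for a suitable $\kappa$. The function $g$ is $C^3$, with no growth condition.

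1. $\Phi(x)=\int_0^1w(t)\,g(x_{t+a_1},\dots,x_{t+a_q})\,dt$, with $w$ of bounded variation. The same $\kappa$ serves for all lags $a_j$. This covers $\int_0^tg(c_s)\,ds$ for all $t$, and $\int_0^{1-a}g(c_s,c_{s+a})\,ds$ for all $a$.
2. The integral of $g(x_{t_1},\dots,x_{t_q})$ over $[0,1)^q$, or over $\{t_1<\dots<t_q\}$.
3. A coordinate of $y_1$, where $\dot y_t=f(y_t,x_t)$, $y_0$ is fixed, and $f$ is $C^3$ with bounded derivatives. Here (2.1) follows from the variational equations and Gronwall's lemma. A shift moves a piece of length $|a|$ from one end of the input to the other, which gives (2.2).
4. Any $C^3$ function of finitely many of the above.

## 3. The results

### 3.1. An estimator of the path

We call $s$ *dyadic* if $s=2^{-j}$ for an integer $j\ge0$. The operator $P_s$ averages a path over each interval $[is,(i+1)s)$. For a process $F$, the step function $\partial_sF$ equals $(F_{(i+1)s}-F_{is})/s$ on that interval.

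Choose dyadic numbers $s_n\asymp n^{-1/2}$ and $H=H_n\asymp n^{-1/4}$, and two thresholds
$$\alpha_n\asymp n^{-\varpi},\quad \frac38\vee\frac1{4-2r}<\varpi<\frac12,\qquad\qquad\alpha'_n\asymp n^{-2/9}.\tag{3.1}$$
We start from Mancini's truncated realized covariance [16],
$$\widehat C_t=\sum_{i\le nt}\Delta_i^nX\,\Delta_i^nX^*\,1_{\{|\Delta_i^nX|\le\alpha_n\}},\qquad\Delta^n_iX=X_{i/n}-X_{(i-1)/n}.$$

Let $k$ range over the numbers $4,4^2,4^3,\dots$ not exceeding $\log n$. For each $k$, and $n$ large, we use three nested partitions of $[0,1)$:

- *cells* of length $\ell=s_n/k$;
- *windows* of length $h=k^2s_n$, each made of $p=k^3$ cells;
- *blocks* of length $H$, each made of $m=H/h$ windows.

The average over the windows $i$ of a block $B$ is written $\operatorname{av}_B$.

Let $\mathbb H$ be the space of paths with $p$ equal steps and zero integral, with the $L^2$ norm $\|\cdot\|$. Rescale the $i$th window to $[0,1)$. On this window, the pilot estimator $\partial_\ell\widehat C$ is the sum of its mean $\hat x_i$ and of a fluctuation $y_i\in\mathbb H$. Put $y'_i=y_i1_{\{\|y_i\|\le\alpha'_n\}}$. For each block define two nonnegative operators on $\mathbb H$,
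$$S_B=\operatorname{av}_B(y'_i\otimes y'_i),\qquad V_B=\frac1{nh}\operatorname{av}_B\Gamma(\hat x_i),$$
the second acting pointwise in time. They estimate the covariance of the fluctuations and the part of it which is due to sampling error. Set
$$\eta_B=\frac1n+\big(\lambda_{\max}(V_B-S_B)\big)^+,\qquad T_B=(S_B+\eta_BI-V_B)^{1/2}(S_B+\eta_BI)^{-1/2}.\tag{3.2}$$
The path $\tilde c^{n,k}$ is defined on the window $i$ of the block $B$ by
$$\tilde c^{n,k}=\hat x_i+\tilde y_i,\qquad\tilde y_i=\begin{cases}T_By_i&\text{if }\|y_i\|\le\alpha'_n,\\ y_i&\text{otherwise.}\end{cases}\tag{3.3}$$
Thus a window with a visible volatility jump is left as it is.

Finally, let $\bar\eta(k)=H\sum_B\eta_B$, and let $k_n$ be the smallest minimizer of
$$\sqrt n\,k^3\bar\eta(k)+1/k.\tag{3.4}$$
Our estimator is $\tilde c^n=\tilde c^{n,k_n}$. It depends neither on $\Phi$ nor on $\kappa$.

### 3.2. A uniform central limit theorem

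**Theorem 3.1.** *Assume (A-$r$) for some $r<1$, and (3.1).*

*(a) We have $\|\tilde c^n-c\|_2=O_{\mathbb P}(n^{-1/4})$. The distance from $\tilde c^n_t$ to the convex hull of $\{c_s:s\le1\}$ tends to $0$ in probability, uniformly in $t$.*

*(b) The processes*
$$Z^n(\Phi)=\sqrt n\,\big(\Phi(\tilde c^n)-\Phi(c)\big),\qquad\Phi\in\mathcal C,$$
*converge stably in law in $\ell^\infty(\mathcal C)$. The limit $Z$ lives on an extension of the probability space. Given $\mathcal F$, it is centered Gaussian with*
$$\widetilde{\mathbb E}\big(Z(\Phi)Z(\Phi')\mid\mathcal F\big)=2\int_0^1\operatorname{tr}\big(\nabla\Phi(c)_t\,c_t\,\nabla\Phi'(c)_t\,c_t\big)\,dt.\tag{3.5}$$

All these variables take their values in a separable subspace of $\ell^\infty(\mathcal C)$, so no measurability problem arises; see the comment after Lemma 4.2.

**Remark 3.2.** For $\Phi(x)=\int_0^tg(x_s)\,ds$ the limit is that of Theorem 3.2 in [10]. It is now reached without a correction term, and uniformly in $t$ and in $g$ over a $C^3$ ball, whatever the dimension $d$. The estimator is nonnegative whenever $g$ is, which removes the drawback noted in Remark 3.6 of [10]. More generally, the estimates obey every identity or inequality which holds between the functionals on all paths.

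**Remark 3.3.** Suppose that $c_t$ and $c_{t-}$ are invertible for all $t$. By (a), with probability tending to one, $\tilde c^n$ stays in a random compact set of positive definite matrices which does not depend on $n$. By the spatial localization of [14], the theorem then applies to functions $g$ which are smooth only on that cone, such as logarithms, correlations and regression coefficients.

**Remark 3.4.** Some condition like (2.2) is needed. Without it, $\mathcal C$ would contain all maps $x\mapsto\int\phi\cdot x$ with $|\phi|\le\kappa(0)$, and (1.2) would assert that the path itself is estimated in $L^1$ at the rate $n^{-1/2}$. This is the obstruction of [1].

**Remark 3.5.** The result is asymptotic. The exponents in Section 3.1 were chosen to keep the proof short, and we make no claim about their merit in finite samples.

The theorem yields feasible inference, even for a functional selected from the data. Write
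$$\Sigma(\Phi,x)=2\int_0^1\operatorname{tr}\big((\nabla\Phi(x)_t\,x_t)^2\big)\,dt.$$

**Corollary 3.6.** *Under the same assumptions, the following hold.*

*(a) Let $\Phi_n\in\mathcal C$ depend measurably on the data, and suppose that $\|\nabla\Phi_n(c)-\phi\|_2\to0$ in probability for some random path $\phi$. On the set $\{\int_0^1\operatorname{tr}((\phi_tc_t)^2)\,dt>0\}$, the ratio*
$$\frac{\sqrt n\,(\Phi_n(\tilde c^n)-\Phi_n(c))}{\sqrt{\Sigma(\Phi_n,\tilde c^n)}}$$
*converges stably in law to a standard normal variable independent of $\mathcal F$.*

*(b) Let $W'$ be a standard Brownian motion in $\mathbb S$, independent of $\mathcal F$. Put $\mathcal N^n_t=\int_0^t\Gamma((\tilde c^n_w)^+)^{1/2}\,dW'_w$, extended with 1-periodic increments. For a dyadic $s\asymp n^{-1/10}$ put*
$$\check Z^n(\Phi)=D\Phi(\tilde c^n)\big[(\mathcal N^n_{\cdot+s}-\mathcal N^n_\cdot)/s\big].$$
*The law of $\check Z^n$ given the data converges weakly in $\ell^\infty(\mathcal C)$, in probability, to the law of $Z$ given $\mathcal F$.*

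Part (a) contains the case of a fixed $\Phi$. Part (b) allows one to simulate critical values for simultaneous inference over any subfamily of $\mathcal C$.

### 3.3. Optimality

For $V(g)$, the variance (3.5) is the efficiency bound of [4, 12, 20]. The next result justifies the word "efficient" for a general $\Phi$. It is modeled on Theorem 3.8(b) of [10] and follows from classical arguments.

Say that estimators $T_n$ of $\Phi(c)$ have *Property $\mathcal Q$* if there are probability laws $Q_x$, indexed by the paths $x\ge0$, such that:

1. for every continuous $X$ satisfying (A-0), $\sqrt n(T_n-\Phi(c))$ converges stably to a variable whose law given $\mathcal F$ is $Q_c$;
2. $Q_{x_j}\to Q_x$ weakly whenever $x_j\to x$ in $L^2$ and $\sup_j\|x_j\|_\infty<\infty$.

**Theorem 3.7.** *Let $\Phi\in\mathcal C$. If $(T_n)$ has Property $\mathcal Q$, then for every path $x\ge0$ there is a law $Q'_x$ such that*
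$$Q_x=N(0,\Sigma(\Phi,x))*Q'_x.$$
*The estimators $\Phi(\tilde c^n)$ have Property $\mathcal Q$, with $Q'_x$ the point mass at $0$.*

**Example 3.8 (Quarticity and the variogram).** Let $d=1$. The estimator $\int_0^1(\tilde c^n_t)^2dt$ of the quarticity has asymptotic variance $8\int_0^1c_t^4\,dt$. Suppose that $c$ and $c_-$ do not vanish, and let $L=\log c$. The same path then estimates the variogram $\int_0^{1-a}(L_{t+a}-L_t)^2dt$ at the rate $n^{-1/2}$, uniformly in $a\in[0,1]$. There is no asymptotic bias, and the variance is
$$8\int_0^1\big((L_t-L_{t-a})1_{\{t\ge a\}}+(L_t-L_{t+a})1_{\{t<1-a\}}\big)^2dt .$$

## 4. Proofs

By Lemma 4.4.9 of [9], used as in Section 4 of [10], it suffices to work under the following stronger assumption. If $r=0$ we first increase $r$ slightly, which preserves (3.1).

**Assumption (SA-$r$).** We have (A-$r$) with $0<r<1$, and $|\delta(t,z)|^r\le J(z)$ for a bounded $\lambda$-integrable $J$. Moreover $c_t=c_0+\int_0^t\tilde b_s\,ds+M_t$ for a martingale $M$, and $b'$, $c$, $\tilde b$ and $d\langle M,M\rangle_t/dt$ are bounded.

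Then $X_t=X_0+X'_t+\sum_{s\le t}\Delta X_s$, where $X'_t=\int_0^tb'_s\,ds+\int_0^t\sigma_s\,dW_s$.

The constants $K$ and $\gamma>0$ change from line to line. They never depend on $n$, $k$, $\Phi$ or the scale $s$ below.

When working at a dyadic scale $s$, we write $a\lesssim a'$ if $a\le K_\epsilon s^{-\epsilon}a'$ for every $\epsilon>0$. We write $U\prec a$ if $(\mathbb E|U|^q)^{1/q}\lesssim a$ for every $q$. Except in Section 4.2 and Lemma 4.7, the scale is $h$, so these symbols absorb all powers of $k$ and $\log n$. Two facts are used repeatedly:

- The maximum of $s^{-K}$ variables which are uniformly $\prec a$ is $\prec a$.
- If $U\prec a$, $0\le U'\le K$ and $\mathbb EU'\le a'$ with $a'\ge s^K$, then $\mathbb E|UU'|\lesssim aa'$, by Hölder's inequality.

A family of variables $U_{n,k}$ is *negligible* if $\mathbb E|U_{n,k}|\le Kn^{-1/2-\gamma}$. It is *small* if
$$\sqrt n\,|U_{n,k}|\le U_n+U'_{n,k},\qquad U_n\xrightarrow{\mathbb P}0,\qquad\mathbb EU'_{n,k}\le Kk^{-1/4},$$
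with $U_n,U'_{n,k}\ge0$. Negligible families are small, because $k\le\log n$. Since $k^{-1/4}$ is summable over the powers of 4, a small family satisfies $\sqrt n\,U_{n,k'_n}\to0$ in probability for any random $k'_n\to\infty$.

### 4.1. Estimates

(1) We begin with the sampling error. For a process $F$ and an interval $I$, let $F(I)$ be the increment of $F$ over $I$, and $\operatorname{osc}_IF$ its oscillation on the closure of $I$. If $I$ starts at time $t$, Doob's inequality gives the first of the bounds
$$\mathbb E\big((\operatorname{osc}_Ic)^2\mid\mathcal F_t\big)\le K|I|,\qquad\mathbb E\|c-P_sc\|_2^2\le Ks,\qquad\mathbb E\|\theta_ac-c\|_2^2\le K|a|,\tag{4.1}$$
and the other two follow. Put $Y_t=X'_t-X'_{[nt]/n}$, so that $\mathbb E|Y_t|^q\le K_qn^{-q/2}$, and
$$N_t=\int_0^t\big(Y_w(\sigma_wdW_w)^*+\sigma_wdW_w\,Y_w^*\big),\qquad\Lambda=\langle M,N\rangle.$$
By Itô's formula, $\widehat C_t=\int_0^tc_w\,dw+N_t+R_t$, where
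$$R_t=\int_0^t(Y_wb_w'^*+b'_wY_w^*)\,dw-Y_tY_t^*+\sum_{i\le nt}\iota_i,\tag{4.2}$$
$$\iota_i=\Delta^n_iX\Delta^n_iX^*1_{\{|\Delta_i^nX|\le\alpha_n\}}-\Delta_i^nX'\Delta_i^nX'^*.$$
Fix a dyadic $\ell_0\asymp n^{-3/4}$. Let $\beta$ be the step function equal to $\sqrt n\,\ell_0^{-1}\operatorname{osc}_I\Lambda$ on each interval $I=[i\ell_0,(i+1)\ell_0)$. It measures the correlation between the volatility and the sampling error.

**Lemma 4.1.** *(a) For $q\ge2$ and any interval $I$,*
$$\mathbb E(\operatorname{osc}_IN)^q\le K_q(|I|/n)^{q/2},\qquad \mathbb E(\operatorname{osc}_I\Lambda)^q\le K_q(|I|/\sqrt n)^q.$$
*If $I$ is a cell of the window starting at time $t$, then*
$$\mathbb E\Big|\mathbb E\big(N(I)\otimes N(I)\mid\mathcal F_t\big)-\frac\ell n\Gamma(c_t)\Big|\le K\ell n^{-1-\gamma}.$$

*(b) $\mathbb E\|\beta\|_2^2\to0$.*

*(c) $\|\partial_\ell R\|_\infty\prec n^{-1/4-\gamma}$, and $\|\partial_hR\|_1$ is small.*

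*(d) $\sqrt nN$ converges stably in $C([0,1],\mathbb S)$ to $\mathcal N_t=\int_0^t\Gamma(c_w)^{1/2}dW'_w$, where $W'$ is a Brownian motion independent of $\mathcal F$.*

*Proof.* (a) For $y\in\mathbb S$ we have $d\langle y\cdot N\rangle_w=4Y_w^*yc_wyY_w\,dw$. The components of $\Lambda$ are finite sums of processes
$$F_t=\int_0^tY^j_wf_w\,dw,\qquad f\text{ bounded, progressive and independent of }n.\tag{4.3}$$
The moment bounds follow from the Burkholder–Davis–Gundy and Jensen inequalities.

For the last claim, the incomplete sampling intervals in $I$ contribute $O(n^{-2})$. On the others, replacing $c_w$ by $c_t$ changes the integrand by $O(\sqrt h/n)$ in $L^1$, and
$$\mathbb E(Y_wY_w^*\mid\mathcal F_t)=(w-[nw]/n)\,c_t+O(\sqrt h/n).$$
The mean of $w-[nw]/n$ is $1/(2n)$, and the claim follows.

(b) We show that every process (4.3) satisfies
$$\frac n{\ell_0}\sum_I\mathbb E(\operatorname{osc}_IF)^2\to0,\tag{4.4}$$
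where $I$ runs over the intervals defining $\beta$. On each sampling interval, let $f^n$ be the mean of $f$ over the preceding one, with $f^n=0$ on the first.

By the Cauchy–Schwarz inequality, $f-f^n$ contributes at most $K(\mathbb E\int_0^1|f-f^n|^4)^{1/2}$ to (4.4). This tends to $0$, by continuity of translations in $L^4$ and dominated convergence.

The integral of $|Y^jf^n|$ over a sampling interval has second moment $O(n^{-3})$, and the integral of $Y^jf^n$ has conditional mean $O(n^{-2})$. By Doob's inequality, the corresponding squared oscillation on $I$ has mean at most $K\ell_0n^{-2}$. So $f^n$ contributes at most $K/(n\ell_0)\to0$.

(c) The first two terms of (4.2) contribute $\prec n^{-1/2}$ to $\|\partial_\ell R\|_\infty$. Their contributions to $\|\partial_hR\|_1$ are small: for the first this follows from (4.4), and the second has mean at most $K/(nh)$.

For the third term, let $\Theta=\big((J^{1/r}/\alpha_n)\wedge1\big)*\mu$. This is a subordinator with jumps at most 1 and mean rate at most $K\alpha_n^{-r}$. Comparing $|\Delta_i^nX'|$ and $|\Delta_i^nX-\Delta_i^nX'|$ with $\alpha_n/2$, we get
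$$|\iota_i|\le K\alpha_n^2\,\Delta_i^n\Theta+K|\Delta_i^nX'|^21_{\{|\Delta_i^nX'|>\alpha_n/2\}}.$$
The moments of the last term decay faster than any power of $n$. The increment of $\Theta$ over an interval of length $\ell+1/n$ has all its cumulants bounded by $K\ell\alpha_n^{-r}\le K$. Hence the $\iota_i$ contribute $\prec\alpha_n^2/\ell$ to $\|\partial_\ell R\|_\infty$, which suffices since $\varpi>3/8$. Also $\mathbb E\sum_i|\iota_i|\le K\alpha_n^{2-r}$, so this sum is negligible by (3.1).

(d) The first two terms of (4.2) are $o_{\mathbb P}(n^{-1/2})$, uniformly in $t$. So (d) is the functional stable CLT for the realized covariance of the continuous process $X'$ [9, Theorem 5.4.2]. ∎

(2) Next come deterministic properties of $\mathcal C$. A *kernel* is a function $F:[0,1)^2\to\mathbb S\otimes\mathbb S$ which is constant on the squares of some dyadic grid. For step paths we write $(u\otimes v)(t,t')=u(t)\otimes v(t')$, and we let $\dagger$ be the linear map with $(u\otimes v)^\dagger=v\otimes u$. A bilinear form $A$ on paths extends linearly to kernels by $A(u\otimes v)=A[u,v]$. Put
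$$[F]=\int_0^1\sup_t|F(t,t')|\,dt'.$$

**Lemma 4.2.** *Let $\Phi\in\mathcal C$, $\|x\|_\infty\le K$, $|a|\le1$ and $A=D^2\Phi(x)$. Then*
$$|A[u,v]|\le K\|u\|_2\|v\|_2,\qquad|D^3\Phi(x)[u,v,w]|\le K\|u\|_2\|v\|_2\|w\|_\infty,\tag{4.5}$$
$$A(F)=A(F^\dagger),\qquad|A(F)|\le K[F],\tag{4.6}$$
$$|D\Phi(\theta_ax)[\theta_au]-D\Phi(x)[u]|\le\begin{cases}K|a|^{2/3}\|u\|_\infty,\\ K(|a|+\|u\|_2^2)&\text{if }\|u\|_\infty\le K,\end{cases}\tag{4.7}$$
$$|A[\theta_au,\theta_av]-A[u,v]|\le K\big(|a|^{1/3}+\|\theta_ax-x\|_2\big)\|u\|_\infty\|v\|_\infty.\tag{4.8}$$

*Proof.* A symmetric form bounded by $K\|u\|_1\|v\|_\infty$ defines an operator which is bounded on $L^\infty$ and on $L^1$. By the Riesz–Thorin theorem it is bounded on $L^2$. Applied to $A$, and to $D^3\Phi(x)$ with $w$ fixed, this gives (4.5).

For (4.6), write $F=\sum_{I,j}u_{I,j}\otimes1_Ie_j$, where $I$ runs over the grid and $(e_j)$ is an orthonormal basis of $\mathbb S$. Then use $|A[u_{I,j},1_Ie_j]|\le K|I|\,\|u_{I,j}\|_\infty$.

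Now let $\|u\|_\infty\le K$ and $f(\tau)=\Phi(\theta_a(x+\tau u))-\Phi(x+\tau u)$. On $[-1,1]$ we have $|f|\le K|a|$ by (2.2), and $|f'''|\le K\|u\|_2^2\|u\|_\infty$ by (4.5). Taylor's formula at $\tau=\pm1$ yields
$$|f'(0)|+|f''(0)|\le K\big(|a|+\|u\|_2^2\|u\|_\infty\big).$$
This is the second bound in (4.7). Rescaling $u$ so that $\|u\|_\infty=|a|^{1/3}$ gives the first. By polarization, it also gives
$$|D^2\Phi(\theta_ax)[\theta_au,\theta_av]-A[u,v]|\le K|a|^{1/3}\|u\|_\infty\|v\|_\infty.$$
Changing the base point from $\theta_ax$ to $x$ by means of (2.1) gives (4.8). ∎

When $x$ and $y$ stay in a bounded set of $L^\infty$, the maps $(x,y)\mapsto(\Phi(x)-\Phi(y))_\Phi$ and $(x,u)\mapsto(D\Phi(x)[u])_\Phi$ are continuous from $L^2\times L^2$ into $\ell^\infty(\mathcal C)$. This gives the separability mentioned after Theorem 3.1.

From now on $A=D^2\Phi(c)$. For $\|x\|_\infty,\|y\|_\infty\le K$, Taylor's formula and (4.5) give
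$$D\Phi(y)[v]-D\Phi(x)[v]=A[y-x,v]+O\big((\|x-c\|_2^2+\|y-c\|_2^2)\|v\|_\infty\big).\tag{4.9}$$
Taking $y=\theta_ax$ and using (4.7), we obtain
$$D\Phi(x)[v-\theta_{-a}v]=A[x-\theta_ax,v]+O\big((|a|^{2/3}+\|x-c\|_2^2+\|\theta_ac-c\|_2^2)\|v\|_\infty\big).\tag{4.10}$$

(3) The last estimate concerns (3.2). We drop the index $B$ and write $\|\cdot\|$ also for the operator norm.

**Lemma 4.3.** *We have $\|T\|\le1$ and*
$$TST^*=S-V+\eta(I-TT^*),\quad\|(T-I)S(T-I)^*\|\le\|V\|,\quad\|(T-I)S\|\le K\sqrt p\,\|V\|.$$

*Proof.* Let $F=(S+\eta I)^{1/2}$, $G=(F^2-V)^{1/2}$ and $D=F-G$. Then $T=GF^{-1}$ and $I-T=DF^{-1}$. The first two claims follow from $G^2\le F^2$ and $TF^2T^*=G^2$.

The square root is operator monotone, so $0\le D\le\|V\|^{1/2}I$. Since $F^{-1}SF^{-1}\le I$, the third claim follows.

Finally, $DF+GD=V$, and the Hilbert–Schmidt product of $DF$ and $GD$ is $\operatorname{tr}(FDGD)\ge0$. Thus $\|DF\|\le\|V\|_{HS}\le K\sqrt p\,\|V\|$. We conclude with $(I-T)S=DF\cdot F^{-2}S$. ∎

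### 4.2. Averaging over time shifts

Fix a dyadic scale $s\le1/8$ and two powers of two $m\le Q<1/s$. An *array* is a family $u=(u_i)_{0\le i<1/s}$ of random paths such that $u_i$ is constant on the intervals $[js^2,(j+1)s^2)$ and vanishes outside the arc $[(i-1)s,(i+2)s)$. Indices are read modulo $1/s$, and $u$ also denotes the path $\sum_iu_i$. Put
$$|u|_q=\Big(s\sum_i\|u_i\|_\infty^q\Big)^{1/q},\qquad|u|_\infty=\max_i\|u_i\|_\infty,\qquad u\diamond v=\sum_iu_i\otimes v_i.$$
For a kernel $F$, let $\operatorname{Av}F(t,t')=Q^{-1}\sum_{j=0}^{Q-1}F(t+js,t'+js)$. Reindexing gives
$$\operatorname{Av}\sum_iF_i=\sum_i\bar F_i,\qquad\bar F_i(t,t')=\frac1Q\sum_{j=0}^{Q-1}F_{i+j}(t+js,t'+js).\tag{4.11}$$
We want to replace $A[u,v]$ by its averaged diagonal part. The error is
$$\mathcal E(u,v)=\sup_{\Phi\in\mathcal C}\big|A[u,v]-A(\operatorname{Av}(u\diamond v))\big|.$$
It is subadditive in each argument. By (2.1), (4.5) and (4.6),
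$$\mathcal E(u,v)\le K\min\big(|u|_1|v|_\infty,\ |u|_2|v|_2\big).\tag{4.12}$$

We need four kinds of arrays.

- $u$ is *centered of size* $\vartheta$ if $u_i$ is $\mathcal F_{(i+1)s}$-measurable, $\mathbb E(u_i\mid\mathcal F_{is})=0$, and $|u|_\infty\prec\vartheta$.
- $u$ is *mixed of size* $\vartheta$ if $\theta_{is}u_i=L_i\theta_{is}u_i^0$ with $u^0$ centered of size $\vartheta$. Here the $L_i$ are random linear maps, with norm $\lesssim1$ for $\|\cdot\|_\infty$, which depend on $i$ only through $[i/m]$. They need not be adapted.
- $u$ is a *volatility array* if $u_i(t)=\int(c_w-c_{is})\,\nu_{i,t}(dw)$, for deterministic signed measures on $[is,(i+1)s]$ with total variation at most $K$.
- $v$ is a *noise array of size* $\vartheta$ if $v_i(t)=\int(N_w-N_{is})\,\nu'_{i,t}(dw)$, for such measures with total variation $\lesssim\vartheta\sqrt{n/s}$. By Lemma 4.1(a), it is centered of size $\vartheta$.

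For a volatility array $u$ and a noise array $v$, define
$$\langle u_i,v_i\rangle(t,t')=\iint(\Lambda_{w\wedge w'}-\Lambda_{is})\,\nu_{i,t}(dw)\,\nu'_{i,t'}(dw').$$

**Lemma 4.4.** *(a) If $u$ and $v$ are mixed of sizes $\vartheta'$ and $\vartheta$, then*
$$\mathbb E\,\mathcal E(u,v)\lesssim\big((Qs)^{1/3}+m^{-1/2}\big)\vartheta\vartheta'.$$

*(b) If $u$ is a volatility array, $v$ is mixed of size $\vartheta$, and $\sqrt s\le\rho\le1$, then*
$$\mathbb E\,\mathcal E(u,v)\lesssim\big(s/\rho+\rho(Qs)^{1/3}+\rho m^{-1/2}\big)\vartheta.$$

*(c) If $u$ is a volatility array, $v$ is a noise array of size $\vartheta$, and $\mathcal I$ is a set of $q$ indices, then*
$$\mathbb E\sup_{t,t'}\Big|\frac1q\sum_{i\in\mathcal I}\big(u_i\otimes v_i-\langle u_i,v_i\rangle\big)(t+is,t'+is)\Big|\lesssim\vartheta\sqrt s\,q^{-1/4}.$$

*Proof.* (a) By (4.8) and (4.1),
$$\mathbb E\sup_\Phi\big|A[u,v]-A(\operatorname{Av}(u\otimes v))\big|\lesssim(Qs)^{1/3}\vartheta\vartheta'.$$
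By (4.6), it remains to bound the kernel $\operatorname{Av}(u\otimes v-u\diamond v)$, which does not involve $\Phi$. At each point it is a sum of at most nine expressions
$$\frac1Q\sum_{j=0}^{Q-1}u_{i+j}(t+js)\otimes v_{i'+j}(t'+js),\qquad i\ne i'.$$
Cut the range of $j$ into at most $KQ/m$ runs, of length at most $m$, on which neither index wraps around and both linear maps are constant. On each run, take the two maps out of the sum. What remains is a sum of martingale differences, because the factor with the larger index is conditionally centered. By Burkholder's inequality it is $\prec\sqrt m\,\vartheta\vartheta'$. There are at most $s^{-K}$ choices of points, indices and runs. Hence the supremum of the kernel is $\prec m^{-1/2}\vartheta\vartheta'$.

(b) Let $\omega_i$ be the oscillation of $c$ on $[is,(i+1)s]$, and put
$$u_i^\rho=u_i1_{\{\omega_i\le\rho\}}-\mathbb E\big(u_i1_{\{\omega_i\le\rho\}}\mid\mathcal F_{is}\big).$$
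This array is centered of size $\rho$. We have $\|u_i\|_\infty\le K\omega_i$ and $\|\mathbb E(u_i\mid\mathcal F_{is})\|_\infty\le Ks$. So (4.1) gives
$$\|u_i-u_i^\rho\|_\infty\le K,\qquad\mathbb E\|u_i-u_i^\rho\|_\infty\le Ks/\rho.\tag{4.13}$$
Apply (a) to $u^\rho$ and (4.12) to $u-u^\rho$.

(c) Only the drift of $c$ contributes to the conditional mean of $u_i\otimes v_i-\langle u_i,v_i\rangle$, which is therefore $\prec s\vartheta$. Lemma 4.1(a) gives $\langle u_i,v_i\rangle\prec\vartheta\sqrt s$.

Let $G_i$ be $u_i^\rho\otimes v_i-\langle u_i,v_i\rangle$ minus its $\mathcal F_{is}$-conditional mean. The $G_i$ are martingale differences, and $G_i\prec\rho\vartheta$. By (4.13), $G_i$ differs from the $i$th summand by a kernel whose supremum has mean $\lesssim s\vartheta/\rho$. So the left side is $\lesssim(s/\rho+\rho q^{-1/2})\vartheta$. Take $\rho=\sqrt s\,q^{1/4}$. ∎

### 4.3. Proof of Theorem 3.1

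For a given $k$, put
$$x=P_hc,\qquad z=P_\ell c-x,\qquad\zeta=\partial_h(N+R),\qquad\varepsilon=\partial_\ell(N+R)-\zeta.$$
Write $\varepsilon=\varepsilon^N+\varepsilon^R$ for the parts coming from $N$ and $R$. An index $i$ denotes the restriction to the $i$th window. According to the context, it is viewed on $[0,1)$ after rescaling, or as an entry of an array at scale $h$. Then $y_i=z_i+\varepsilon_i$. With
$$\psi_i=(T_B-I)y'_i,\qquad e=\varepsilon+\psi,$$
we have $\tilde y_i=z_i+e_i$ and
$$\tilde c^{n,k}=P_\ell c+e+\zeta.\tag{4.14}$$
The term $\zeta$ produces the limit. The term $e$ is larger, and we have to show that no functional in $\mathcal C$ sees it.

Lemmas 4.1 and 4.3 give
$$\|\varepsilon\|_\infty\prec n^{-1/4},\quad\|\psi\|_\infty\le2\sqrt p\,\alpha'_n,\quad\operatorname{av}_B\|\psi_i\|^2\le Kp\|V_B\|,\quad\mathbb E\|V_B\|\le\frac K{k^2\sqrt n}.$$
Together with Lemma 4.1(a) and (c), these bounds yield
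$$\|e\|_\infty\prec n^{-2/9},\quad\|\zeta\|_\infty\prec n^{-1/4},\quad\mathbb E\|e\|_2^2\le\frac{Kk}{\sqrt n},\quad\mathbb E\|\zeta\|_2^2\le\frac K{k^2\sqrt n}.\tag{4.15}$$
In particular, the event $\Omega_n=\{\max_k(\|e\|_\infty+\|\zeta\|_\infty)\le1\}$ has probability tending to one. All Taylor expansions below are made on $\Omega_n$.

Finally, let $\chi_i^-=c_{ih}-x_i$ and $\chi_i^+=c_{(i+1)h}-x_i$, viewed as constant functions on the window. The next lemma says that the corrected fluctuations have the same second moments as the true ones, and the same covariances with $\chi^\pm$.

**Lemma 4.5.** *(a) We have $\operatorname{av}_B(\tilde y_i\otimes\tilde y_i-z_i\otimes z_i)=F_B+F_B^\dagger$, where $H\sum_B[F_B]$ is at most $Kk^3\bar\eta(k)$ plus a small term.*

*(b) The variables $H\sum_B[\operatorname{av}_B(\chi_i^\pm\otimes e_i)]$ are small.*

*(c) In probability, $k_n\to\infty$ and $\sqrt n\,k_n^3\bar\eta(k_n)\to0$.*

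*Proof.* For kernels with $p$ steps, the operator norm, the supremum norm and $[\cdot]$ agree up to factors $Kp$.

We first claim that, for $u=z$ or $u=\chi^\pm$,
$$H\sum_B[\operatorname{av}_B(u_i\otimes\varepsilon_i)]\le Kn^{-1/2}\|\beta\|_1+\text{a negligible term}.\tag{4.16}$$
The part $\varepsilon^R$ is negligible by (4.1) and Lemma 4.1(c). Next, $u$ is a volatility array and $\varepsilon^N$ is a noise array of size $n^{-1/4}$. Lemma 4.4(c), with $q=m$, allows us to replace $u_i\otimes\varepsilon^N_i$ by $\langle u_i,\varepsilon_i^N\rangle$. At $(t,t')$ this bracket is bounded by $Kn^{-1/2}(P_\ell\beta+P_h\beta)(t')$. This proves (4.16).

We also claim that
$$H\sum_B\|\operatorname{av}_B(\varepsilon_i\otimes\varepsilon_i)-V_B\|\quad\text{is negligible.}\tag{4.17}$$
Again we may discard $\varepsilon^R$. The increments of $N$ over distinct cells are conditionally orthogonal. So by Lemma 4.1(a), $\mathbb E(\varepsilon_i^N\otimes\varepsilon_i^N\mid\mathcal F_{ih})$ equals $\Gamma(c_{ih})/(nh)$ up to a negligible term. The block average of the conditionally centered products is $\prec n^{-1/2}m^{-1/2}$. Since $\mathbb E|\hat x_i-c_{ih}|^2\lesssim n^{-1/2}$, (4.17) follows.

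(a) By (3.3),
$$\operatorname{av}_B(\tilde y_i\otimes\tilde y_i)=\operatorname{av}_B(y_i\otimes y_i)+T_BS_BT_B^*-S_B.$$
By Lemma 4.3 we may therefore take
$$F_B=\operatorname{av}_B(z_i\otimes\varepsilon_i)+\tfrac12\big(\operatorname{av}_B(\varepsilon_i\otimes\varepsilon_i)-V_B\big)+\tfrac12\eta_B(I-T_BT_B^*).$$
Now use (4.16), (4.17) and Lemma 4.1(b).

(b) By (4.16), it suffices to treat $\psi$ in place of $e$. Let $\pi:\mathbb H\to\mathbb S$ be the mean over the first fraction $k^{-1/2}$ of the window in the case of $\chi^-$, and over the last such fraction in the case of $\chi^+$. Then $\|\pi\|\le k^{1/4}$, and
$$\mathbb E|\chi_i^\pm-\pi y_i|^2\le K\big(hk^{-1/2}+kn^{-1/2}\big)\le Kk^{3/2}n^{-1/2}.$$
The kernel $\operatorname{av}_B(\chi_i^\pm\otimes\psi_i)$ does not depend on its first variable, so its norm $[\cdot]$ is at most $K$ times its operator norm. Also $\operatorname{av}_B(\psi_i\otimes\pi y_i)=(T_B-I)S_B\pi^*$. Lemma 4.3 and the Cauchy–Schwarz inequality now give
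$$[\operatorname{av}_B(\chi_i^\pm\otimes\psi_i)]\le Kk^{3/2+1/4}\|V_B\|+K\|V_B\|^{1/2}\big(\operatorname{av}_B|\chi_i^\pm-\pi y_i|^2\big)^{1/2}.$$
Both terms have mean at most $Kk^{-1/4}n^{-1/2}$.

(c) Dropping the nonnegative terms $z_i\otimes z_i$, we have
$$S_B-V_B\ \ge\ \operatorname{av}_B\Big(1_{\{\|y_i\|\le\alpha_n'\}}(z_i\otimes\varepsilon_i+\varepsilon_i\otimes z_i+\varepsilon_i\otimes\varepsilon_i)\Big)-V_B.$$
Since $\mathbb P(\|y_i\|>\alpha'_n)\lesssim n^{-1/18}$, Hölder's inequality shows that removing the indicator causes a negligible change. By (4.16) and (4.17), $\sqrt n\,\bar\eta(k)\to0$ in probability for each fixed $k$. So the minimum of (3.4) tends to $0$ in probability, which is the claim. ∎

**Lemma 4.6.** *On $\Omega_n$, $\sup_\Phi|\Phi(P_\ell c+e)-\Phi(c)|$ is at most $Kk^3\bar\eta(k)$ plus a small term.*

*Proof.* *Step 1.* We compare $c$ with $P_\ell c$. Let $v=c-P_\ell c$. Put $v^a(t)=v(t)$ if $t+a$ lies in the cell of $t$, and $v^a(t)=0$ otherwise. Since $v$ has mean zero on each cell,
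$$v=\frac1\ell\int_{-\ell}^\ell(v^a-\theta_{-a}v^a)\,da.$$
By (4.5) and the second bound in (4.7),
$$|D\Phi(c)[v^a-\theta_{-a}v^a]|\le K\big(\|\theta_ac-c\|_2\|v\|_2+\ell+\|v\|_2^2\big).$$
Moreover $\Phi(c)-\Phi(P_\ell c)=D\Phi(c)[v]+O(\|v\|_2^2)$. By (4.1), $\sup_\Phi|\Phi(c)-\Phi(P_\ell c)|$ has mean at most $K\ell$, and so it is small.

*Step 2.* We express the effect of $e$ through $A$. Let $a$ range over the multiples of $\ell$ with $|a|<h$. Put $e^a(t)=e(t)$ if $t+a$ lies in the window of $t$, and $e^a(t)=0$ otherwise. Since $e$ has mean zero on each window,
$$e=\frac1p\sum_a(e^a-\theta_{-a}e^a).$$
Apply (4.9) with $y=P_\ell c+\tau e$, integrate over $\tau\in[0,1]$, and then apply (4.10). Up to a term which is negligible uniformly in $\Phi$,
$$\Phi(P_\ell c+e)-\Phi(P_\ell c)=A\big[z+\tfrac12e,\,e\big]+\frac1p\sum_aA[x-\theta_ax,\,e^a].\tag{4.18}$$
Indeed, by (4.1) and (4.15) the error has mean $\lesssim h^{2/3}n^{-2/9}+n^{-2/3}\lesssim n^{-5/9}$.

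For consecutive windows we have $x_{i+1}-x_i=\chi_i^+-\chi_{i+1}^-$, except where the circle closes. Hence, outside a set of measure at most $h$, the path $x-\theta_ax$ coincides with the sum of a volatility array
$$u_i^a(t)=\chi_i^+f_a^+(t-ih)+\chi_i^-f_a^-(t-ih).$$
Here the $f_a^\pm$ are deterministic step functions on $[-h,2h)$ with values in $\{0,\pm1\}$. By (2.1), replacing $x-\theta_ax$ by $u^a$ in (4.18) costs at most $Kh\|e\|_\infty$, which is negligible.

*Step 3.* We remove the off-diagonal terms. Write $e=e'+e''$, where
$$e'_i=\varepsilon_i^N+(T_B-I)\big(y'_i-\mathbb E(y'_i\mid\mathcal F_{ih})\big),\qquad e''_i=\varepsilon_i^R+(T_B-I)\,\mathbb E(y'_i\mid\mathcal F_{ih}).$$
The array $e'$ is a sum of two mixed arrays of size $n^{-2/9}$. Furthermore
$$\|\mathbb E(y'_i\mid\mathcal F_{ih})\|\le\|\mathbb E(y_i\mid\mathcal F_{ih})\|+\mathbb E(\|y_i\|^2\mid\mathcal F_{ih})/\alpha'_n\prec n^{-1/4-\gamma},$$
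so $|e''|_\infty\prec n^{-1/4-\gamma}$. The array $e^a$ has a decomposition of the same kind. Each of the arrays $u=z,u^a,e,e'$ satisfies $\mathbb E|u|_2^2\lesssim n^{-1/2}$. By (4.12), all terms involving $e''$ are therefore negligible.

To the other terms we apply Lemma 4.4(a) and (b), with $s=h$, $Qh\asymp n^{-1/5}$ and $\rho=n^{-13/60}\ge n^{-2/9}$. Since $m^{-1/2}\lesssim n^{-1/8}$, their means are
$$\lesssim\big(n^{-1/2+13/60}+n^{-13/60-1/15}\big)n^{-2/9}=2n^{-1/2-1/180}.$$
So $\mathcal E(z+\frac12e,e)$ and $\mathcal E(u^a,e^a)$ are negligible, uniformly in $a$.

*Step 4.* It remains to bound $A(\operatorname{Av}(u\diamond v))$ for $(u,v)=(z+\frac12e,e)$ and for $(u,v)=(u^a,e^a)$. We use (4.11). The $Q$ indices entering $\bar F_i$ form complete blocks, apart from some at the two ends.

A given index belongs to an incomplete block for at most $2m$ values of $i$. Such indices contribute at most $K(m/Q)|u|_2|v|_2$. This is negligible because $m/Q\asymp n^{-1/20}$.

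A given block $B$ is complete for at most $Q$ values of $i$. Each time, it contributes $m/Q$ times a copy of $\operatorname{av}_B(u_j\otimes v_j)$, placed on a window of length $h$. By (4.6) and $mh=H$, the complete blocks contribute at most
$$KH\sum_B[\operatorname{av}_B(u_j\otimes v_j)],$$
where for $u=u^a$ the supremum in $[\cdot]$ extends over three windows.

For the second pair, this is at most $KH\sum_{B,\pm}[\operatorname{av}_B(\chi_j^\pm\otimes e_j)]$, which is small by Lemma 4.5(b). For the first pair, $\operatorname{av}_B(u_j\otimes v_j)$ has the same symmetric part as $F_B$. Since $A(F)=A(F^\dagger)$, we may use $F_B$ in its place, and Lemma 4.5(a) applies. The sum in (4.18) has fewer than $2p$ terms, so the proof is complete. ∎

We now turn to the leading term. Extend $N$ and $\Lambda$ with 1-periodic increments, and put
$$\xi_s(t)=\sqrt n\,(N_{t+s}-N_t)/s.$$

**Lemma 4.7.** *For every dyadic $s_0\le1/8$,*
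$$\limsup_n\ \mathbb E\max_k\sup_\Phi\big|D\Phi(c)[\sqrt n\,\partial_hN-\xi_{s_0}]\big|\le Ks_0^{1/13}.$$

*Proof.* For dyadic $a$, write $t_a=a[t/a]$ and $\xi_s^a(t)=\xi_s(t_a)$. Then $\xi_h^h=\sqrt n\,\partial_hN$, and $\mathbb E\max_k\|\xi^h_{s_0}-\xi_{s_0}\|_\infty\to0$. For dyadic $s\ge h$ we have
$$\xi_s^h-\xi_{2s}^h=\tfrac12(\xi_s^h-\theta_s\xi_s^h).$$
So we must bound the sum of $D\Phi(c)[\xi_s^h-\theta_s\xi_s^h]$ over the dyadic $s\in[h,s_0)$.

*Step 1.* We work at one scale $s$. Since $\|\xi_s\|_\infty\prec s^{-1/2}$, (4.10) allows us to replace this term by $A[c-\theta_{-s}c,\xi_s^h]$. The error has mean $\lesssim s^{1/6}$.

Let $h'=h\vee s^2$ and $I_i=(is,(i+1)s]$. Intersecting arcs of the circle, define
$$u_i(t)=c\big((t_{s^2}-s,\,t_{s^2}]\cap I_i\big),\qquad v_i(t)=\frac{\sqrt n}sN\big((t_{h'},\,t_{h'}+s]\cap I_i\big).$$
Then $u$ is a volatility array and $v=\xi_s^{h'}$ is a noise array of size $s^{-1/2}$. We have
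$$\mathbb E\|u-(c-\theta_{-s}c)\|_1\le Ks,\qquad\max_k\|v-\xi_s^h\|_\infty\prec1.$$
Passing to $A[u,v]$ therefore costs $\lesssim s^{1/2}$ in mean.

Now apply Lemma 4.4(b) with $m=Q\asymp s^{-1/2}$ and $\rho=s^{5/12}$, and then Lemma 4.4(c) with (4.11). The two errors have means $\lesssim s^{1/12}$ and $\lesssim s^{1/8}$. We are left with $A(F_s)$, where
$$F_s=\operatorname{Av}\sum_i\langle u_i,v_i\rangle.$$
All these error bounds include the supremum over $\Phi$. They also include the maximum over $k$, because the arrays depend on $k$ only through $h'$, which takes at most $1+\log_2(1/s)$ values. Summed over $s<s_0$, the errors have mean at most $Ks_0^{1/13}$.

*Step 2.* We sum the kernels $F_s$ before applying (4.6). We have
$$F_s(t,t')=\frac{\sqrt n}{Qs}\sum_{j=0}^{Q-1}\Lambda(I+js),\qquad I=(t_{s^2}-s,\,t_{s^2}]\cap(t'_{h'},\,t'_{h'}+s].$$
Let $|t-t'|$ be the distance on the circle. The arc $I$ is empty unless $|t-t'|\le3s$, and its length is at most $s\wedge(|t-t'|+h')$.

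Let $I^+$ be the union of the intervals of the grid $\ell_0\mathbb Z$ which meet $I$. Then $\sqrt n\,|\Lambda(I+js)|\le\int_{I^++js}\beta$. The arcs $I^++js$ cover each point at most three times, and they lie within distance $KQs$ of $t'$.

Let $(\beta^\star)^2$ be the Hardy–Littlewood maximal function of $\beta^2$. By the Cauchy–Schwarz inequality,
$$|F_s(t,t')|\le K\Big(\frac{|t-t'|+h+s^2}s\Big)^{1/2}1_{\{|t-t'|\le3s\}}\,\beta^\star(t').$$
The sum of the right side over the dyadic $s\ge h$ is at most $K\beta^\star(t')$, whatever $t$ and $k$. The weak type $(1,1)$ inequality gives $\int_0^1\beta^\star\le K\|\beta\|_2$. Hence $|A(\sum_sF_s)|\le K\|\beta\|_2$, and Lemma 4.1(b) ends the proof. ∎

*Proof of Theorem 3.1(b).* By (4.14) and (4.5), on $\Omega_n$,
$$\Phi(\tilde c^{n,k})-\Phi(P_\ell c+e)=D\Phi(c)[\partial_hN]+O\Big(\|\partial_hR\|_1+\|\zeta\|_2\big(\|\zeta\|_2+\|e\|_2+\|c-P_\ell c\|_2\big)\Big).$$
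The remainder is small, by Lemma 4.1(c), (4.1) and (4.15). We take $k=k_n$ and combine Lemmas 4.5(c), 4.6 and 4.7. With $Z^{n,s}(\Phi)=D\Phi(c)[\xi_s]$, this gives, for every $\epsilon>0$ and along dyadic $s$,
$$\lim_{s\to0}\limsup_n\ \mathbb P\Big(\sup_\Phi|Z^n(\Phi)-Z^{n,s}(\Phi)|>\epsilon\Big)=0.\tag{4.19}$$

For fixed $s$, $Z^{n,s}$ is a continuous function of $(c,\sqrt nN)$. By Lemma 4.1(d), it converges stably in $\ell^\infty(\mathcal C)$, jointly for finitely many $s$, to
$$Z^{(s)}(\Phi)=D\Phi(c)\big[(\mathcal N_{\cdot+s}-\mathcal N_\cdot)/s\big]=\int_0^1\Big(\frac1s\int_{t-s}^t\nabla\Phi(c)_w\,dw\Big)\cdot d\mathcal N_t.$$
Given $\mathcal F$, the last expression is a Wiener integral.

By (4.19) and the portmanteau theorem, $Z^{(s)}$ is Cauchy in probability in $\ell^\infty(\mathcal C)$ as $s\to0$. Let $Z$ be its limit. By (4.19) again, $Z^n$ converges stably to $Z$. The moving averages of $\nabla\Phi(c)$ converge in $L^2$, so $Z(\Phi)=\int_0^1\nabla\Phi(c)_t\cdot d\mathcal N_t$. This gives (3.5). ∎

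*Proof of Theorem 3.1(a).* The second claim follows from (4.14) and (4.15). For the first, write
$$\tilde c^{n,k}-c=(\partial_{s_n}\widehat C-c)+P_{s_n}\psi+(I-P_{s_n})\tilde y.$$
The first term does not depend on $k$. Its squared norm is $O_{\mathbb P}(n^{-1/2})$, by (4.1) and Lemma 4.1.

On each window, $P_{s_n}$ acts as a projection $\Pi$ of $\mathbb H$ with rank at most $Kk^2$. By Lemma 4.3, on $\Omega_n$,
$$\|P_{s_n}\psi\|_2^2\le Kk^2\max_B\|V_B\|\le Kn^{-1/2}.$$

Finally, $|\operatorname{tr}F|+|\operatorname{tr}(\Pi F)|\le K[F]$ for every kernel $F$ on the window. With the kernels of Lemma 4.5(a),
$$\|(I-P_{s_n})\tilde y\|_2^2\le\|c-P_{s_n}c\|_2^2+KH\sum_B[F_B].$$
For $k=k_n$ this is $O_{\mathbb P}(n^{-1/2})$, by (4.1) and Lemma 4.5. ∎

### 4.4. Proofs of Corollary 3.6 and Theorem 3.7

*Proof of Corollary 3.6.* (a) By (4.19), we may replace $Z^n(\Phi_n)$ by $\int_0^1\nabla\Phi_n(c)\cdot\xi_s\,dt$, letting first $n\to\infty$ and then $s\to0$. For fixed $s$ we have $\|\xi_s\|_2=O_{\mathbb P}(1)$, so $\nabla\Phi_n(c)$ may be replaced by $\phi$. As above, the stable limit is $\int_0^1\phi_t\cdot d\mathcal N_t$. By (4.5),
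$$|\Sigma(\Phi_n,\tilde c^n)-\Sigma(\Phi_n,c)|\le K\|\tilde c^n-c\|_2\quad\text{on }\Omega_n.$$
So $\Sigma(\Phi_n,\tilde c^n)$ converges in probability to the conditional variance of this limit.

(b) Construct $\mathcal N$ and $\mathcal N^n$ from the same $W'$. The matrix square root is Hölder continuous with exponent $1/2$. So Theorem 3.1(a) and Doob's inequality, applied given $\mathcal F$, yield $\sup_{t\le1}|\mathcal N^n_t-\mathcal N_t|=O_{\mathbb P}(n^{-1/8})$. By (2.1) and (4.5),
$$\sup_\Phi|\check Z^n(\Phi)-Z^{(s)}(\Phi)|=O_{\mathbb P}(n^{-1/8}/s),$$
and $n^{-1/8}/s\to0$. Thus $\check Z^n\to Z$ in probability. The law of $\check Z^n$ given $\mathcal F$ is its law given the data, and the claim follows. ∎

*Proof of Theorem 3.7.* The last claim follows from Theorem 3.1 and the continuity of $\Sigma(\Phi,\cdot)$.

For the first claim we use Le Cam's almost-everywhere convolution theorem; see [21, Theorem 8.9 and Lemma 8.10], whose proof needs only local asymptotic normality. It concerns a model with a real parameter $\tau$ which is locally asymptotically normal at every point, with rate $\sqrt n$ and information $I(\tau)>0$. If $f$ is differentiable and $\sqrt n(T_n-f(\tau))$ converges in law for every $\tau$, then for almost every $\tau$ the limit has the convolution factor $N(0,f'(\tau)^2/I(\tau))$.

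We also use the fact that Gaussian factors pass to the limit. If $N(0,v_j)*Q'_j\to Q$ and $v_j\to v$, then $Q$ has the factor $N(0,v)$, by Lévy's continuity theorem.

Let $x$ and $u\ne0$ be deterministic Lipschitz paths, with $x$ uniformly positive definite. For $\tau$ near $0$, consider $dX_t=(x_t+\tau u_t)^{1/2}dW_t$. The increments are independent Gaussian vectors, and the model is locally asymptotically normal with
$$I(\tau)=\frac12\int_0^1\operatorname{tr}\big(((x_t+\tau u_t)^{-1}u_t)^2\big)\,dt.$$
Apply the theorem to $f(\tau)=\Phi(x+\tau u)$, and let $\tau\to0$ outside the exceptional set. By the continuity in Property $\mathcal Q$, the law $Q_x$ has a centered Gaussian factor with variance $(D\Phi(x)[u])^2/I(0)$.

If $\Sigma(\Phi,x)=0$ there is nothing to prove. Otherwise let $u$ tend to $x\,\nabla\Phi(x)\,x$ in $L^2$; the variance then tends to $\Sigma(\Phi,x)$. Finally, every path $x\ge0$ is a bounded $L^2$ limit of Lipschitz, uniformly positive definite paths. One more passage to the limit completes the proof. ∎
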